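# Secrecy and Privacy in Multi-Access Combinatorial Topology: The Optimal Memory Within a Factor of 8 at All Rates $R\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $N\ge2$ files, $C$ caches, and one user for each of the $K=\binom Cr$ sets of $r<C$ caches. A user must learn nothing about the files it did not request or about the demands of other users. The known scheme, due to Chinnapadamala and Rajan, needs caches of at least $\binom{C-1}{r-1}$ files. We show that, for long files, rate $R=\binom{r+j}{r}$ is achievable with memory $(N+R-1)/j$ for every real $j>0$ and every $C$. Together with two further schemes, this determines the optimal memory within a factor of 8 for all $N$, all $C>r\ge2$ and all $R\ge2$. For $N\ge K$, the smallest feasible memory is exactly $(K-1)/(C-r)$, and at every feasible memory our rate is within a factor of the optimum that depends only on $r$.

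## I. Introduction

In coded caching [2], a server fills caches before the demands are known and later serves all users with one broadcast. In the combinatorial topology [3], every set of $r$ out of $C$ caches is read by one user. Without secrecy constraints, the scheme of [3] is optimal for uncoded placement [4], and coded placement improves on it [5].

Secrecy of unrequested files was introduced for dedicated caches ($r=1$) in [6], and the end points of that tradeoff were found in [7]. Demand privacy is studied in [10]–[12]. For $r=1$ with both constraints, Fang, Liu and Kang [8] determine the optimal rate within a factor of $9/2$. Secrecy with cyclic access is treated in [9], by re-encoding the caches of a dedicated-cache scheme.

The closest work is that of Chinnapadamala and Rajan [1], who impose both constraints on the combinatorial topology. For $t\in[0:C-r]$ they achieve
$$M=\frac{N\binom{C-1}{t-1}}{\binom{C-r}{t}}+\binom{C-1}{r-1},\qquad R=\frac{\binom{C}{t+r}}{\binom{C-r}{t}}.\tag{1}$$
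Their optimality results require $r\ge C-1$ and $N\ge2K$, or else $K\le5(r+1)$ and a large enough memory. To our knowledge, no constant-factor characterization was known for general $C$ and $r$.

### A. System Model

A server holds $N\ge2$ files and broadcasts to $K=\binom Cr$ users over a noiseless link, where $1\le r<C$. Each of the $C$ caches holds $M$ files. We name a user by the set $G$ of $r$ caches that it reads.

### B. Our Contributions

- We give two schemes whose memory and rate do not depend on $C$. For example, rate 2 is achievable with memory $2(N+1)$. In contrast, for fixed $N$ and $r\ge2$, the memory in (1) tends to infinity with $C$.
- A third scheme attains every rate in (1) with no more memory, and with strictly less when $1<r<C-1$. For $N\ge K$ it attains the smallest feasible memory.
- For $r\ge2$ and $R\ge2$, these schemes use at most 8 times the optimal memory. The lower bound holds for arbitrary codes, including nonlinear ones. The ratio tends to 1 in the regime of Theorem 5(b).
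- For $N\ge K$, the multiplicative gap in rate is $O(r^2)$ at every feasible memory. It is $O(r)$ if $N>rK$.

### C. Paper Organisation

Section II sets up the problem and Section III states the results. Section IV proves the lower bounds and Section V gives the schemes. Section VI compares them numerically with [1], and Section VII concludes. The optimality results are proved in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. The family of $k$-subsets of $[C]$ is $\Omega_k$. For real $x\ge0$ put
$$D(x)=\binom{r+x}{r}=\prod_{k=1}^r\Big(1+\frac xk\Big),\qquad J=C-r,\qquad M_0=\frac{K-1}{J}.$$
The function $D$ is increasing and convex, with $D(0)=1$ and $D(J)=K$. Throughout, $\mathbb F$ is a sufficiently large finite field of characteristic 2.

## II. Problem Setup and Preliminaries

We use the model of [1]. The files $W_1,\dots,W_N$ are independent and uniform, with $F$ bits each. The content $Z_c$ of cache $c$ is a function of the files and of private server randomness $P$, and $Z_G=(Z_c)_{c\in G}$. For a demand vector $\mathbf d\in[N]^{\Omega_r}$, the broadcast $X_{\mathbf d}$ is a function of $\mathbf d$, the files and $P$. For every $\mathbf d$ and $G$ we require
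$$I(W_{[N]};Z_G)=0,\tag{2}$$
$$\text{(correctness)}\quad W_{d_G}\text{ is a function of }(X_{\mathbf d},Z_G,d_G),\tag{3}$$
$$\text{(secrecy)}\quad I(W_{[N]\setminus d_G};X_{\mathbf d},Z_G)=0.\tag{4}$$
When the demands are independent and uniform, we also require
$$\text{(privacy)}\quad I\big((d_{G'})_{G'\ne G};X_{\mathbf d},Z_G,d_G\big)=0.\tag{5}$$

**Definition 1.** The pair $(M,R)$ is *achievable* if, for every $\epsilon>0$, some scheme with some file length $F$ satisfies (2)–(5) exactly, using caches of $(M+\epsilon)F$ bits and broadcasts of $(R+\epsilon)F$ bits. It is *secretively achievable* if the same holds with (5) dropped and $\mathbf d$ known to all users. We write $R^*(M)$ and $M^*(R)$ for the least achievable rate and memory.

This is the convention of [8]. It makes headers of fixed length free, as they are in [1]. Running independent schemes on disjoint parts of the files preserves (2)–(5), so memory sharing is allowed.

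### A. Secret Sharing

We use non-perfect secret sharing in the following linear form.

**Lemma 1.** Let $V_H$, $H\in\Omega_r$, be $f$-dimensional subspaces of a finite-dimensional space $V$. There is a linear map $\Phi:V\to\mathbb F^f$ that is bijective on every $V_H$. For each $w$, a uniform element of $\Phi^{-1}(w)$ is uniform modulo $V_H$.

*Proof:* Bijectivity on $V_H$ is the nonvanishing of a nonzero polynomial in the entries of $\Phi$. Over a large field, the product of these polynomials is nonzero at some point. The set $\Phi^{-1}(w)$ is then a coset of a complement of $V_H$. ∎

### B. Matrices with Prescribed Zeros

Let $\mathcal B$ be a family of subsets of $[C]$. A *$(\mathcal B,h,m)$-matrix* has $h$ rows for each $B\in\mathcal B$ and $m$ columns for each $c\in[C]$, and its block $(B,c)$ is zero when $c\notin B$. For $\mathcal B'\subseteq\mathcal B$ and $I\subseteq[C]$, call $(\mathcal B',I)$ *admissible* if
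$$h\,|\{B\in\mathcal B':B\cap I\subseteq I'\}|\le m|I'|\quad\text{for all }I'\subseteq I.$$

**Lemma 2.** There is a $(\mathcal B,h,m)$-matrix whose submatrix with rows $\mathcal B'$ and columns $I$ has full row rank for every admissible pair.

*Proof:* Admissibility is Hall's condition for matching the rows of the submatrix to distinct columns through free entries. Some maximal minor is therefore a nonzero polynomial in those entries. Choose a point where the product of these minors is nonzero. ∎

### C. The Secretive Scheme in [6]

For $Q$ users with dedicated caches and $t\in[0:Q-2]$, the following scheme satisfies (2)–(4) with public demands [6]. A file has $\binom{Q-1}{t}$ symbols and is encoded into one share symbol per $t$-set of users. There is one key symbol and one broadcast symbol per $(t+1)$-set. Each user caches the shares and keys whose index set contains it.

### D. Privacy from Virtual Caches

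The next lemma adapts the virtual-user method of [10], [11] to shared caches.

**Lemma 3.** Fix $N$ and $r$. If $(M,R)$ is secretively achievable for every number of caches, then it is achievable for every $C$.

*Proof:* Identify $[N]$ with $\mathbb Z_N$. Take a secretive scheme whose caches are the pairs $(c,\lambda)$, with $c\in[C]$ and $\lambda\in\mathbb Z_N^{\Omega_r}$. Draw independent uniform labels $\lambda_1,\dots,\lambda_C$. Real cache $c$ stores $\lambda_c$ and the content of $(c,\lambda_c)$.

The server announces $q_G=d_G-\sum_{c\in G}\lambda_c(G)$ for every $G$. It assigns the demand $q_G+\sum_{c\in G}\lambda'_c(G)$ to each virtual user $\{(c,\lambda'_c):c\in G\}$, and the demand 1 to all other virtual users. It then sends the corresponding broadcast.

Given the labels, real user $H$ is a virtual user with demand $d_H$, and it knows all virtual demands. The labels are independent of the files, so (2)–(4) hold.

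Every $G\ne H$ contains some $c\notin H$, and $\lambda_c(G)$ occurs only in $q_G$. Hence $(q_G)_{G\ne H}$ is uniform and independent of $(\lambda_c)_{c\in H}$. The law of $(q,(\lambda_c)_{c\in H})$ therefore depends on $\mathbf d$ only through $d_H$. The rest of the user's view is a function of these variables, the files and the randomness of the virtual scheme. This gives (5).

Repeating the virtual scheme with the same labels makes the cost of $\lambda_c$ and $q$ negligible. ∎

## III. Main Results

Theorem 1 gives lower bounds, Theorems 2–4 give schemes, and Theorem 5 compares them.

**Theorem 1.** Every secretively achievable pair, and hence every achievable pair, satisfies
$$(b-1)R+iM\ge\min\{N,bD(i)\}-1\tag{6}$$
for all integers $b\ge1$ and $i\in[0:J]$, and
$$rM\ge(N-1)(K-1)\Big(1-\frac{K(R-1)}2\Big).\tag{7}$$

*Proof:* See Section IV.

Bound (6) is the cut-set argument of [6] and [1], applied to all $D(i)$ users within $r+i$ caches. The bound in [1] counts only $i+1$ of them when $i<J$. At $R=1$, bound (7) is the dedicated-cache bound of [7] for caches of size $rM$.

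Taking $b=\lceil N/D(i)\rceil\le1+(N-1)/D(i)$ in (6), and then $b=1$, gives
$$iM\ge(N-1)\big(1-R/D(i)\big),\tag{8}$$
$$iM\ge\min\{N,D(i)\}-1.\tag{9}$$

**Theorem 2.** For every $C>r$ and every real $j>0$, the following pair is achievable:
$$M=\frac{N+D(j)-1}{j},\qquad R=D(j).$$

*Proof:* See Section V-A.

To reach rate 2, this scheme needs memory of order $N\log r$ for large $r$. The next scheme removes the dependence on $r$.

**Theorem 3.** For every $C>r$, every rate $R>1$ is achievable with
$$M=\frac{R\,(N+R-1)}{R-1}.$$

*Proof:* See Section V-B.

**Theorem 4.** For $t\in[0:J]$, the following pair is achievable:
$$M=\frac{N-1}{r}\left(\frac{\binom Ct}{\binom Jt}-1\right)+M_0,\qquad R=\frac{\binom C{t+r}}{\binom Jt}.$$
Moreover, $\big((N-1)(K-1)/r,\,1\big)$ is secretively achievable.

*Proof:* See Section V-C.

The union bound gives $\binom Ct-\binom Jt\le r\binom{C-1}{t-1}$ and $K-1\le J\binom{C-1}{r-1}$. The latter is strict for $1<r<C-1$. Thus each term of this memory is at most the corresponding term of (1). For $r=1$, Theorem 4 recovers the points of [8] and the rate-one point of [7].

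Let $\bar M(R)$ and $\bar R(M)$ describe the tradeoff obtained by memory sharing among the achievable pairs of Theorems 2–4.

**Theorem 5.**

(a) For all $N\ge2$, $C>r\ge2$ and $R\ge2$,
$$M^*(R)\le\bar M(R)\le8\,M^*(R).$$
Hence, for $r\ge2$, if any scheme achieves $(M,R)$, then ours achieve $(8M,\max\{R,2\})$.

(b) Let $D(j)=\min\{R,N\}$ and $\mu=\min\{r,j\}$. If $\mu\ge4$ and $2j\le C-r$, then both $M^*(R)$ and $\bar M(R)$ equal
$$\big(1+O(\mu^{-1/2})\big)\frac Nj,$$
where the implied constant is absolute.

(c) Let $N\ge K$. Some finite rate is achievable if and only if $M\ge M_0$. For every such $M$,
$$\frac{\bar R(M)}{R^*(M)}\le e^2(r+1)\max\Big\{1,\frac{rK}{N-1}\Big\}.$$
If $N\ge2K$, then $R^*(M_0)=K$.

(d) At rate one, $0\le M^*(1)-(N-1)(K-1)/r\le M_0$. With secrecy alone, the least memory at rate one is exactly $(N-1)(K-1)/r$.

*Proof:* See the Appendix.

The necessity of $M\ge M_0$ in (c) is Proposition 1 of [1]. Part (c) shows that this proposition is tight.

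## IV. Proof of Theorem 1

We measure entropy in units of $F$. Both inequalities pass to limits, so we may ignore $\epsilon$.

*Proof of (6):* Let $n=\min\{N,bD(i)\}$. Choose $b$ demand vectors in which the $D(i)$ users contained in $[r+i]$ together request all of $W_1,\dots,W_n$. Let user $H=[r]$ request $W_1$ in the first vector, and call the broadcasts $X_1,\dots,X_b$. By correctness,
$$\begin{aligned}n-1&=I(W_{[2:n]};X_{[b]},Z_{[r+i]})\\&\le I(W_{[2:n]};X_1,Z_H)+H(X_{[2:b]},Z_{[r+1:r+i]})\\&\le(b-1)R+iM,\end{aligned}$$
where the last step uses (4).

*Proof of (7):* Put $\eta=R-1$. By (2) and (3), $I(X_{\mathbf d};W_{d_G}\mid Z_G)=1$. Hence
$$H(X_{\mathbf d}\mid W_{d_G},Z_G)\le\eta.\tag{10}$$
List the users as $G_0,\dots,G_{K-1}$. For $k\ge1$, let $X^k$ consist of the $N-1$ broadcasts in which $G_k$ requests one of $W_2,\dots,W_N$ and all other users request $W_1$. Applying (10) to $G_0$ gives
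$$H(X^1,\dots,X^{K-1}\mid W_1)\le rM+(K-1)(N-1)\eta.$$
User $G_k$ decodes $W_{[2:N]}$ from $X^k$, and it requests $W_1$ in all the earlier groups $X^{<k}$. So (2) and (10) give
$$\begin{aligned}H(X^k\mid X^{<k},W_1)&\ge H(W_{[2:N]}\mid X^{<k},W_1,Z_{G_k})\\&\ge N-1-H(X^{<k}\mid W_1,Z_{G_k})\\&\ge(N-1)\big(1-(k-1)\eta\big).\end{aligned}$$
Summing over $k\in[K-1]$ and comparing with the upper bound yields (7). ∎

## V. Proofs of Theorems 2, 3 and 4

### A. Proof of Theorem 2

By Lemma 3, it suffices to give a secretive scheme for arbitrary $C$. The shares are polynomials, and each cache stores one derivative of every share. As in asymptotic interference alignment [16], the stated pair is reached in a limit of growing dimensions.

*Algebraic setting:* Fix an integer $L\ge r$. All words have length at most $L$. For a word $w$ over $[C]$, let $|w|$ be its length and $\operatorname{supp}w$ its set of letters.

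Let $A$ be the commutative polynomial ring over $\mathbb F$ with a variable $x_w$ of degree $|w|$ for each nonempty word $w$. Put $x_\emptyset=1$. Let $A_k$ be the homogeneous part of degree $k$, which is zero for $k<0$, and let $a_k=\dim A_k$. Define derivations $\partial_c:A_k\to A_{k-1}$ by the product rule and
$$\partial_cx_w=\begin{cases}x_{w'}&\text{if }w=cw',\\0&\text{if }w\text{ does not begin with }c.\end{cases}$$

For a user $H$, the set $A^H=\bigcap_{c\in H}\ker\partial_c$ is a graded subring. By symmetry, $g_k=\dim A^H_k$ does not depend on $H$. It does not depend on the choice of $\mathbb F$ either, since the derivations are defined over $\mathbb F_2$. As $A_k^H$ is the kernel of a map $A_k\to A_{k-1}^r$,
$$g_k\ge a_k-ra_{k-1}.\tag{11}$$
Let $H^*$ be the set of words over $H$, including the empty word.

**Lemma 4.**

(i) The elements $x_u$, $u\in H^*$, are linearly independent over $A^H$.

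(ii) There are elements $y_v\in A^H_{|v|}$ such that, for every word $w$,
$$x_w=\sum_{w=uv,\ u\in H^*}x_uy_v.\tag{12}$$

*Proof:* (i) Suppose that $\sum_ux_u\beta_u=0$ with $\beta_u\in A^H$ not all zero. Take a longest $u$ with $\beta_u\ne0$, and apply the derivations named by its letters, first letter first. This operator is $A^H$-linear. It sends $x_u$ to 1, and it sends every other $x_{u'}$ with $|u'|\le|u|$ to 0. Thus $\beta_u=0$, a contradiction.

(ii) The term of (12) with $u=\emptyset$ is $y_w$. So (12) recursively defines homogeneous elements $y_w$, with $y_\emptyset=1$. We show by induction on $|w|$ that $\partial_cy_w=0$ for $c\in H$.

If $w=cw'$, then $\partial_c$ maps the terms with $u\ne\emptyset$ to the expansion (12) of $x_{w'}$, and $x_{w'}=\partial_cx_w$. Otherwise $\partial_c$ kills both $x_w$ and these terms. In either case $\partial_cy_w=0$. ∎

Fix a degree $t\ge0$, and define two subspaces of $A_t$:
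$$\mathcal D_H=\bigoplus_{\operatorname{supp}u=H}x_uA^H_{t-|u|},\qquad\mathcal I_H=\bigoplus_{\operatorname{supp}u\subsetneq H}x_uA^H_{t-|u|}.$$
They will hold the data and the interference of user $H$, respectively. By Lemma 4(i), the sums are direct and $\mathcal D_H\cap\mathcal I_H=0$. By Lemma 4(ii),
$$x_wA^H_{t-|w|}\subseteq\mathcal I_H\quad\text{whenever }H\not\subseteq\operatorname{supp}w.\tag{13}$$

*Placement Phase:* Let $\Sigma$ be the set of words over $[r]$ that use all $r$ letters. Let $s_\ell$ be the number of such words of length $\ell$, and put $n_\ell=r^\ell-s_\ell$. For $\sigma\in\Sigma$, form the word $G(\sigma)$ by replacing each letter $k$ with the $k$-th smallest element of $G$. Apply Lemma 1 to
$$V=\bigoplus_{\sigma\in\Sigma}A_{t-|\sigma|},\qquad V_H=\bigoplus_{\sigma\in\Sigma}A^H_{t-|\sigma|}.$$
Each file consists of $\dim V_H$ symbols. The server independently draws

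- shares $\tilde W_n=(\tilde W_{n,\sigma})_{\sigma\in\Sigma}$ uniformly from $\Phi^{-1}(W_n)$, for $n\in[N]$;
- keys $Y_{\ell,i}$ uniformly from $A_{t-\ell}$, for $\ell\in[0:L]$ and $i\in[n_\ell]$.

Cache $c$ stores all $\partial_c\tilde W_{n,\sigma}$ and all $\partial_cY_{\ell,i}$.

*Delivery Phase:* Fix distinct nonzero scalars $\alpha_w$, and put
$$\xi_{\ell,i}=\sum_{|w|=\ell,\ |\operatorname{supp}w|<r}\alpha_w^{\,i-1}x_w.$$
The server sends the single polynomial
$$X=\sum_{G\in\Omega_r}\sum_{\sigma\in\Sigma}x_{G(\sigma)}\tilde W_{d_G,\sigma}+\sum_{\ell,i}\xi_{\ell,i}Y_{\ell,i}\ \in A_t.\tag{14}$$
The number of keys does not depend on $C$. The next lemma shows that they still cover the interference of every user.

**Lemma 5.** For every $H$, the map $(Y_{\ell,i})\mapsto\sum\xi_{\ell,i}Y_{\ell,i}$ is a bijection from $\bigoplus_\ell(A^H_{t-\ell})^{n_\ell}$ onto $\mathcal I_H$.

*Proof:* By (13), the image lies in $\mathcal I_H$. For $w\notin H^*$, the expansion (12) involves only words $u$ shorter than $w$. So the map is block triangular when the summands of $\mathcal I_H$ are grouped by $|u|$.

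The $\ell$-th diagonal block is $(\alpha_u^{i-1})$, where $i\in[n_\ell]$ and $u$ ranges over the $n_\ell$ words of length $\ell$ with $\operatorname{supp}u\subsetneq H$. This is an invertible Vandermonde matrix. ∎

*Correctness:* Fix $H$, and fix a complement of $A_k^H$ in each $A_k$. Split every share and key as $Y=Y^\circ+Y'$, with $Y^\circ\in A^H$ and $Y'$ in the complement. Knowing $Z_H$ is equivalent to knowing all the primed parts.

The user subtracts their contribution from (14). By (13) and Lemma 5, what remains is
$$\sum_\sigma x_{H(\sigma)}\tilde W^\circ_{d_H,\sigma}+U,\qquad U\in\mathcal I_H,\tag{15}$$
where $U$ collects the terms of the other users and of the keys. The first sum lies in $\mathcal D_H$. By Lemma 4(i), the user recovers $\tilde W^\circ_{d_H}$. It then knows $\tilde W_{d_H}$ and computes $W_{d_H}=\Phi\tilde W_{d_H}$.

*Secrecy:* The files are uniform, so all the parts $\tilde W_n^\circ$, $\tilde W_n'$, $Y_{\ell,i}^\circ$ and $Y_{\ell,i}'$ are independent and uniform. The user's view is equivalent to the primed parts, $\tilde W^\circ_{d_H}$ and $U$.

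By Lemma 5, the key terms make $U$ uniform on $\mathcal I_H$, independently of all shares and all primed parts. By Lemma 1, each $W_n$ is independent of $\tilde W_n'$. Shares of different files are independent, so (2) and (4) follow.

*Cache Memory and Rate:* In the scheme of degree $t$, the file, cache and broadcast lengths are, respectively,
$$\sum_{\ell\le L}s_\ell g_{t-\ell},\qquad\sum_{\ell\le L}(Ns_\ell+n_\ell)a_{t-\ell-1},\qquad a_t.$$
By continuity we may assume that $j$ is rational. Put $p=1/(r+j)$. Concatenate independent copies of the schemes of degrees $t\in[0:t_{\max}]$, with multiplicities proportional to $p^t$. Write
$$s_{\le L}=\sum_{\ell\le L}s_\ell p^\ell,\qquad n_{\le L}=\sum_{\ell\le L}n_\ell p^\ell,\qquad a=\sum_ka_kp^k.$$
Here $a=\prod_{w\ne\emptyset}(1-p^{|w|})^{-1}$ is finite.

As $t_{\max}\to\infty$, the weighted cache length tends to $pa(Ns_{\le L}+n_{\le L})$, and the weighted broadcast length tends to $a$. By (11), the weighted file length tends to at least $(1-rp)\,a\,s_{\le L}$. The factor $a$, which alone depends on $C$, cancels. We therefore secretively achieve
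$$M=\frac{p}{1-rp}\Big(N+\frac{n_{\le L}}{s_{\le L}}\Big),\qquad R=\frac1{(1-rp)\,s_{\le L}}.\tag{16}$$

Now let $L\to\infty$. Cutting a word at the first occurrence of each letter gives
$$\sum_{\ell\ge0}s_\ell p^\ell=r!\prod_{k=1}^r\frac{p}{1-kp}=\frac{r!}{j(j+1)\cdots(j+r-1)}.$$
Since $1-rp=j/(r+j)$, the rate in (16) tends to $D(j)$. Also $s_{\le L}+n_{\le L}\to1/(1-rp)$, so $n_{\le L}/s_{\le L}\to D(j)-1$. Finally, $p/(1-rp)=1/j$. This proves Theorem 2. ∎

**Example 1.** Let $r=L=2$ and $H=\{1,2\}$. The data of $H$ are multiplied by $x_{12}$ and $x_{21}$. User $\{1,3\}$ uses $x_{31}\in A^H$ and $x_{13}=x_1x_3+(x_{13}-x_1x_3)$. Both $x_3$ and $x_{13}-x_1x_3$ lie in $A^H$. So its interference at $H$ lies in $A^H+x_1A^H$. The same holds for every user $\{1,c\}$ with $c\ge3$, however large $C$ is.

### B. Proof of Theorem 3

We let each set of $r$ caches simulate one dedicated cache, which is the viewpoint of [9]. The encoding combines polynomial sharing [15] with amortization over all access patterns, an idea of Applebaum and Arkis [14].

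Let $\Gamma=\mathbb F_2^C$, and identify subsets of $[C]$ with their indicator vectors. Each user is then a point of $\Gamma$. Let $E_k$ be the space of $\mathbb F$-valued functions on the $k$-subsets of $\Gamma$.

**Lemma 6.** There is a randomized encoding of $v\in E_k$ into $C$ pieces in $E_k$ with the following property. For every $H\in\Omega_r$, the pieces indexed by $H$ determine $(v(T))_{T\ni H}$, and their joint law depends on $v$ only through these values.

*Proof:* Define $(\tau_\gamma v)(T)=v(T+\gamma)$. Put $z_c=\alpha_c\tau_{\{c\}}$, with distinct nonzero scalars $\alpha_c$. These operators commute. For $c\ne c'$, the operator $z_c+z_{c'}$ is invertible, because its square is the scalar $(\alpha_c+\alpha_{c'})^2$.

Draw $Y_1,\dots,Y_{r-1}$ independently and uniformly from $E_k$. Independently draw $Y_0$ uniformly among the functions that vanish on every $T\ni0$. Piece $c$ is
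$$Y_0+z_cY_1+\dots+z_c^{r-1}Y_{r-1}+z_c^rv.$$

Write $\prod_{c\in H}(y+z_c)=y^r+\sum_{i<r}\beta_iy^i$. For $c\in H$, piece $c$ equals $\sum_{i<r}z_c^i(Y_i+\beta_iv)$. The Vandermonde matrix $(z_c^i)$ has commuting entries and an invertible determinant. The pieces indexed by $H$ are therefore equivalent to the $r$ functions $Y_i+\beta_iv$.

All values of these functions are independent and uniform, except those of $Y_0+\beta_0v$ at sets $T\ni0$. Since $\beta_0=(\prod_{c\in H}\alpha_c)\tau_H$, the exceptional values are a fixed nonzero multiple of $v(T+H)$. As $T$ ranges over the sets containing $0$, $T+H$ ranges over the sets containing $H$. ∎

*Placement and Delivery:* Run the scheme of Section II-C with user set $\Gamma$, so that $Q=2^C$. Encode the shares of each file (an element of $E_t$) and the keys (an element of $E_{t+1}$) independently by Lemma 6. Cache $c$ stores the pieces with index $c$. The server assigns demand 1 to the points outside $\Omega_r$ and sends the broadcast of that scheme.

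*Correctness and Secrecy:* User $H$ recovers its dedicated cache. Given that cache, $Z_H$ is independent of the files and the broadcast. Hence (2)–(4) are inherited.

*Cache Memory and Rate:* We obtain
$$M=\frac{N\binom Qt+\binom Q{t+1}}{\binom{Q-1}t}=\frac{NQ}{Q-t}+\frac Q{t+1},$$
at rate $Q/(t+1)$. A scheme for more caches restricts to one for fewer caches. So we may let $Q\to\infty$ with $t=\lfloor Q/R\rfloor$, which gives the stated pair secretively for every $C$. Lemma 3 completes the proof. ∎

### C. Proof of Theorem 4

We keep the delivery pattern of [3] and [1], with privacy keys as in [12], and make three changes to the placement.

- We share only $N-1$ file differences, as in [7], [8].
- We store coded combinations of the shares, in the spirit of [5].
- We store the keys by distributed multi-user secret sharing. This step is a special case of [13], and we include its short proof.

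*Placement Phase:* A packet has $h=rJ$ symbols. Let $V=(\mathbb F^h)^{\Omega_t}$. Let $V_H$ consist of the vectors supported on the sets $T$ disjoint from $H$, so that $f=h\binom Jt$. Take $\Phi$ from Lemma 1.

For $n<N$, draw $\Delta_n$ independently and uniformly from $\Phi^{-1}(W_n+W_N)$. Put $\Delta_N=0$. For $\mathbf v\in\mathbb F_2^{N-1}$, put $\Delta_{\mathbf v}=\sum_nv_n\Delta_n$. Let $\Theta_G\in V_G$ satisfy $\Phi\Theta_G=W_N$.

Draw independent uniform vectors $\mathbf p_G\in\mathbb F_2^{N-1}$ for $G\in\Omega_r$, and packets $Y_S$ for $S\in\Omega_{t+r}$. The key $\kappa_G\in\mathbb F^f$ of user $G$ has packets
$$\kappa_{G,T}=Y_{G\cup T}+\Delta_{\mathbf p_G,T}+\Theta_{G,T},\qquad T\in\Omega_t,\ T\cap G=\emptyset.$$

*Storing the shares:* Take an $(\Omega_t,h,m)$-matrix $\Lambda$ from Lemma 2, with $m=h\big(\binom Ct-\binom Jt\big)/r$. For each $n<N$, cache $c$ stores block $c$ of $\Lambda^{\mathsf T}\Delta_n$.

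The pair $(\{T:T\cap H\ne\emptyset\},H)$ is admissible, because convexity in $k$ gives
$$\binom{J+k}t-\binom Jt\le\frac kr\left(\binom Ct-\binom Jt\right),\qquad k\in[0:r].$$
So user $H$ learns exactly the packets $\Delta_{n,T}$ with $T\cap H\ne\emptyset$.

*Storing the keys:* Take an $(\Omega_r,f,fM_0)$-matrix $\Lambda'$ from Lemma 2. The pair $(\Omega_r\setminus\{H\},[C]\setminus H)$ is admissible, because convexity gives $D(k)-1\le kM_0$ for $k\in[0:J]$. The pair $(\{H\},H)$ is admissible because $M_0\ge1$. By block triangularity, $\Lambda'$ has full row rank.

Draw $z=(z_c)_{c\in[C]}$ uniformly subject to $\Lambda'z=(\kappa_G)_G$, and store $z_c$ in cache $c$. User $H$ computes $\kappa_H$ from $z_H$. By the first admissible pair, all values of $z_H$ consistent with $\kappa_H$ have equally many completions, whatever the other keys are. Thus the law of $z_H$ depends only on $\kappa_H$.

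Adding the two parts and dividing by $f$ gives the stated memory.

*Delivery Phase:* Let $\mathbf e_1,\dots,\mathbf e_{N-1}$ be the unit vectors, and put $\mathbf e_N=0$. The server sends all $\mathbf q_G=\mathbf p_G+\mathbf e_{d_G}$ and
$$X_S=Y_S+\sum_{G\subseteq S,\ |G|=r}\Delta_{\mathbf q_G,S\setminus G},\qquad S\in\Omega_{t+r}.$$
This gives the stated rate.

*Correctness:* Let $S=H\cup T$ with $T\cap H=\emptyset$. For $G\ne H$, the set $S\setminus G$ meets $H$, so the user can cancel that term of $X_S$. Adding $\kappa_{H,T}$ leaves $\Delta_{d_H,T}+\Theta_{H,T}$. The user thus obtains the whole vector $\Delta_{d_H}+\Theta_H$, whose image under $\Phi$ is $W_{d_H}$.

*Secrecy and Privacy:* Fix the files and $\mathbf d$. The vector $\mathbf q$ is uniform, and we fix it too. The cached packets $\Delta_{n,T}$ are independent and uniform by Lemma 1. Given these, $\kappa_H$ and the $X_S$ with $H\not\subseteq S$ are independent and uniform, since each of their packets contains its own $Y_S$.

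The vector $\Delta_{d_H}+\Theta_H$ is determined by $W_{d_H}$ and the cached packets. Hence the remaining $X_S$ are determined by the variables already listed, together with $d_H$ and $W_{d_H}$. The law of the user's view therefore depends only on $(d_H,W_{d_H})$, and the law of $Z_H$ does not depend on the files. This gives (2), (4) and (5).

*Secrecy alone at rate one:* Let $t=J$, and let $\Phi$ be the sum of the packets. Store no keys, and send
$$X=W_N+\sum_G\Delta_{d_G,[C]\setminus G}.$$
User $H$ cancels the terms with $G\ne H$ and adds its cached packets of $\Delta_{d_H}$, obtaining $W_{d_H}$. Conversely, $X$ is determined by $W_{d_H}$ and $Z_H$, and $Z_H$ is independent of the files. So (2)–(4) hold, with memory $(N-1)(K-1)/r$. ∎

## VI. Numerical Evaluations

Let $C=20$, $r=3$ and $N=3000$, so that $K=1140$. The table compares memories at five of the rates in (1). Achievable memories are rounded up, and lower bounds are rounded down.

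| $t$ | Rate | Memory in [1] | Memory here | Lower bound |
|---|---|---|---|---|
| 0 | 1140 | 171 | 67 (Theorem 4) | 67 |
| 1 | 285 | 348 | 244 (Theorem 4) | 146 |
| 5 | 20.36 | 2051 | 1007 (Theorem 2, $j=3$) | 384 |
| 12 | 2.51 | 36814 | 5003 (Theorem 3, $R=2.5$) | 1124 |
| 17 | 1 | 2907171 | 1138688 (Theorem 4) | 1138620 |

The first four lower bounds are (6) with $(i,b)=(17,1),(16,3),(5,54),(2,300)$. The last is (7). The memories 1007 and 5003 suffice for the same rates with any number of caches.

## VII. Conclusion

For the combinatorial topology with secrecy and demand privacy, we determined the optimal memory within a factor of 8 whenever $r\ge2$ and $R\ge2$. For $N\ge K$ we also found the smallest feasible memory, and bounded the gap in rate by a function of $r$.

We have not shown a gap in memory bounded by an absolute constant for $1<R<2$. The schemes of Theorems 2 and 3 also use very long files, and we have not tried to shorten them.

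## Appendix: Proof of Theorem 5

### Part (a)

Let $(M,R)$ be achievable, with $R\ge2$ and $r\ge2$. We show that $\bar M(R)\le8M$. The first two factors of $D$ give
$$\frac{D(2x)}{D(x)}\ge\frac{1+2x}{1+x/2}\ge2\qquad\text{for }x\ge1.\tag{17}$$
By (9) with $i=1$, we have $M\ge1$. By Theorem 3,
$$\bar M(R)\le2(N+1).\tag{18}$$
These settle the case $N=2$. Assume $N\ge3$, and put $\rho=\min\{R,N\}\ge2$.

*Case 1: $2\rho\le K$.* Let $i\in[1:J]$ be the least integer with $D(i)\ge2\rho$. We claim that
$$2iM\ge N-2+\min\{N,D(i)/2\}\ge N-2+\rho.\tag{19}$$
If $N\le D(i)$, this follows from (9). Otherwise $\rho<N$, so $R=\rho\le D(i)/2$. Put $b=\lfloor N/D(i)\rfloor$, and add the inequalities (6) for $b$ and $b+1$:
$$2iM\ge N-2+bD(i)-(2b-1)R\ge N-2+D(i)/2.$$
This proves (19). Now define $j>0$ by $D(j)=\rho$.

If $j\ge1$, then (17) gives $i\le\lceil2j\rceil\le3j$. By Theorem 2 and (19),
$$\bar M(R)\le\frac{N+\rho-1}j\le\frac{2iM+1}j\le7M.$$

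If $j<1$, then $D(2)\ge2D(1)>2\rho$, so $i\le2$. For $i=1$, (19) gives $2M\ge N$. For $i=2$, (19) and $D(2)\ge6$ give $4M\ge N+1$. In both cases, (18) gives $\bar M(R)\le8M$.

*Case 2: $K/2<\rho<K$.* First,
$$\bar M(K/2)\le\frac{2(N-1)+K}{J}.\tag{20}$$
For $J\ge2$, this follows from Theorem 2 with $j=J/2$ and from (17). For $J=1$, Theorem 4 achieves rate 1 with memory $N+K-2$.

If $N\le K$, then (9) gives $JM\ge N-1$. Also $K\le2N-1$. So (20) gives $\bar M(R)\le(4N-3)/J\le5M$.

If $N>K$, then $R=\rho$. Write $R=\theta K/2+(1-\theta)K$ with $0<\theta<1$. Bounds (8) and (9) give $JM\ge\theta(N-1)/2$ and $JM\ge K-1\ge2K/3$. Memory sharing between (20) and the pair $(M_0,K)$ of Theorem 4 yields
$$\bar M(R)\le\frac{2\theta(N-1)+K}J\le4M+\frac32M.$$

*Case 3: $\rho\ge K$.* Theorem 4 with $t=0$ and (9) give $\bar M(R)\le M_0\le M$.

### Part (b)

Put $\delta=\mu^{-1/2}\le1/2$. If $0\le x\le j$ and $y\ge x+\delta j$, then
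$$\frac{D(y)}{D(x)}\ge\Big(1+\frac{\delta j}{r+j}\Big)^r\ge\frac{\delta rj}{r+j}\ge\frac1{2\delta}.\tag{21}$$
Hence $D((1-\delta)j)\le2\delta\min\{R,N\}$. Theorem 2, with parameter $(1-\delta)j$, gives
$$\bar M(R)\le\frac{1+2\delta}{1-\delta}\cdot\frac Nj.$$

For the lower bound, take $i=\lceil(1+\delta)j\rceil$. Since $\delta j\ge1$, we have $i\le(1+2\delta)j\le J$. By (21), $D(i)\ge\min\{R,N\}/(2\delta)$. Use (8) if $R\le N$, and (9) otherwise. In both cases
$$M^*(R)\ge\frac{1-2\delta}{1+2\delta}\cdot\frac{N-1}j.$$
Finally, $N\ge D(j)>\mu$, so $N-1\ge(1-\delta^2)N$.

### Part (c)

Bound (9) gives $M\ge M_0$, and Theorem 4 achieves $(M_0,K)$. If $N\ge2K$, then (6) with $b=2$ and $i=J$ gives $R^*(M_0)\ge K$.

Now let $M\ge M_0$. Put $x=(N-1)/M$ and $y=rx/(r+1)$. By (8),
$$R^*(M)\ge D(i)(1-i/x),\qquad i\in[0:J].$$
If $y\ge J$, then $i=J$ gives $R^*(M)\ge K/(r+1)$. Otherwise take $i=\lfloor y\rfloor$. Convexity of $D$ on $[i,i+1]$ gives
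$$\frac{D(y)}{D(i)}\le1+\frac{r(y-i)}{i+1}\le1+\frac{r(y-i)}y=(r+1)\Big(1-\frac ix\Big),$$
so $R^*(M)\ge D(y)/(r+1)$.

Put $j=(1+1/r)x=(1+1/r)^2y$. Then $D(j)\le(1+1/r)^{2r}D(y)\le e^2D(y)$. In both cases, therefore,
$$R^*(M)\ge\frac{\min\{K,D(j)\}}{e^2(r+1)}.\tag{22}$$

We always have $\bar R(M)\le K$. If $D(j)\le(N-1)/r$, the memory in Theorem 2 is at most $M$, so also $\bar R(M)\le D(j)$. Otherwise $K\le\frac{rK}{N-1}D(j)$. Hence
$$\bar R(M)\le\max\Big\{1,\frac{rK}{N-1}\Big\}\min\{K,D(j)\},$$
and (22) gives the claim.

### Part (d)

Combine (7) at $R=1$ with the two rate-one points of Theorem 4. ∎

## References

[1] M. Chinnapadamala and B. S. Rajan, "Secrecy and privacy in multi-access combinatorial topology," arXiv:2504.09952.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] P. N. Muralidhar, D. Katyal and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," *IEEE Information Theory Workshop*, 2021.

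[4] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[5] K. K. K. Namboodiri and B. S. Rajan, "Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement," arXiv:2212.12686.

[6] V. Ravindrakumar, P. Panda, N. Karamchandani and V. M. Prabhakaran, "Private coded caching," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 3, 2018.

[7] H. Fang, N. Liu and W. Kang, "Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate," arXiv:2504.19601.

[8] H. Fang, N. Liu and W. Kang, "Order-optimal coded caching with file and demand privacy," arXiv:2610.06998.

[9] H. Fang, Q. Lu, N. Liu and W. Kang, "Secure multi-access coded caching: A lifting approach," arXiv:2610.05136.

[10] K. Wan and G. Caire, "On coded caching with private demands," *IEEE Trans. Inf. Theory*, vol. 67, no. 1, 2021.

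[11] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey and N. Karamchandani, "Fundamental limits of demand-private coded caching," arXiv:2101.07127.

[12] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," arXiv:2008.03642.

[13] J. Wu, N. Liu and W. Kang, "The capacity region of distributed multi-user secret sharing under the perfect privacy condition," arXiv:2302.03920.

[14] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate," *Theory of Cryptography Conference*, 2018.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, 1979.

[16] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.
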